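# Eigenvalue separation and the conditioning of small eigenvector elements for tridiagonal matrices with monotone diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ by $n$ symmetric tridiagonal matrices whose off-diagonal entries equal one and whose diagonal is monotone. The very small coordinates at the two ends of an eigenvector of such a matrix can be computed with high *relative* accuracy. We ask how much accuracy, and how much separation of eigenvalues, monotonicity alone guarantees.

The least possible distance between two eigenvalues turns out to be $16\pi^2(n+1)^{-3}(1+O(n^{-2}))$. For sufficiently large $n$, it is attained only by a diagonal with a single jump, of height close to 4, in the middle. We also express the relative condition number of each coordinate outside the oscillatory region, under perturbations of the diagonal, through the eigenvalue gap, up to an error $O(n^2)$. Its worst value is $3\sqrt3\,n^3/(64\pi^2)+O(n^2)$. Given an accurate eigenvalue, the two-sided recurrence attains this order of accuracy in floating-point arithmetic.

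**Math subject classification:** 65F15, 65F35, 15A18, 39A70

## 1 Introduction

The sensitivity of an eigenvector of a symmetric matrix, measured in norm, is governed by the distance from its eigenvalue to the rest of the spectrum [8, 11]. For tridiagonal matrices this leaves two difficulties. First, off-diagonal entries equal to one do not keep eigenvalues apart: Wilkinson's matrix with diagonal $m,\dots,1,0,1,\dots,m$ has extremely close pairs [11]. Second, a bound in norm says nothing about the leading digits of a coordinate of size $10^{-50}$.

Osipov [7] showed that the second difficulty can be overcome when the diagonal is increasing, as it is in the evaluation of Bessel functions. His general bound on the relative error of the first coordinate is the machine precision times a quartic polynomial in four lengths, each of which can be of order $n$. This raises a question about the whole class. *How close can two eigenvalues be, and how sensitive can a small coordinate be, if the diagonal is only known to be monotone?*

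For $n\ge2$, let $\mathcal M_n$ be the set of real matrices

$$
A=\begin{pmatrix}a_1&1&&\\1&a_2&\ddots&\\&\ddots&\ddots&1\\&&1&a_n\end{pmatrix},\qquad a_1\le a_2\le\dots\le a_n .
$$

The eigenvalues of $A$ are simple. We write $\operatorname{gap}(\lambda)$ for the distance from an eigenvalue $\lambda$ to the nearest other one. The positive constants $c,C$, and those implied by $O(\cdot)$, are absolute unless a fixed parameter is specified. No bound on the diagonal is assumed.

The principal results are the following three theorems.

**Theorem 1.** *Suppose that $\gamma_n$ is the infimum of $\operatorname{gap}(\lambda)$ over all $A\in\mathcal M_n$ and all eigenvalues $\lambda$ of $A$. Then $\gamma_n>0$, and*

$$
\gamma_n=\frac{16\pi^2}{(n+1)^3}\bigl(1+O(n^{-2})\bigr).\tag{1}
$$

*Moreover, for every sufficiently large $n$ there is a number $h_n=4-8\pi^2(n+1)^{-2}+O(n^{-4})$ such that the infimum is attained precisely by the matrices with*

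$$
a_1=\dots=a_r,\qquad a_{r+1}=\dots=a_n=a_1+h_n,\qquad |n-2r|\le1 .
$$

Let $X$ be a unit eigenvector for $\lambda$. We call an index $j$ *outer* if $|a_j-\lambda|\ge2$. These indices form the regions of growth and decay of [7]. There $X_j$ is nonzero but can be arbitrarily small. Its relative condition number under absolute perturbations of the diagonal is

$$
\kappa_j=\sum_{i=1}^n\left|\frac{\partial\log|X_j|}{\partial a_i}\right| .
$$

The eigenvalue varies with the matrix, and the perturbations need not preserve monotonicity.

**Theorem 2.** *Suppose that $A\in\mathcal M_n$, that $X$ is a unit eigenvector with eigenvalue $\lambda$, and that $j$ is outer. Suppose also that $m_j=\sum_{a_i>\lambda}X_i^2$ if $a_j<\lambda$, and $m_j=\sum_{a_i\le\lambda}X_i^2$ if $a_j>\lambda$. Then*

$$
\kappa_j=\frac{2m_j}{\operatorname{gap}(\lambda)}+O(n^2).\tag{2}
$$

*The supremum of $\kappa_j$ over all such $A,\lambda,j$ is*

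$$
\frac{3\sqrt3}{64\pi^2}\,n^3+O(n^2).\tag{3}
$$

*Formula (3) remains valid if we require that $j=1$ and that $|X_1|$ lie below any prescribed positive number.*

**Theorem 3.** *Suppose that $A\in\mathcal M_n$, that $X$ is a unit eigenvector with eigenvalue $\lambda$, and that $n^3\varepsilon\le c$. Suppose also that $Z$ is one of the following:*

- *the corresponding unit eigenvector of a real symmetric tridiagonal matrix whose entries differ from those of $A$ by at most $\varepsilon$;*
- *the output of the algorithm of Section 4.1, started from $\tilde\lambda$ with $|\tilde\lambda-\lambda|\le\varepsilon$, and run with unit roundoff $\varepsilon$ without overflow or underflow.*

*Then, for a suitable sign of $X$ and with $X_{n+1}=0$,*

$$
\begin{aligned}
|Z_j-X_j|&\le Cn^3\varepsilon\,|X_j| &&\text{for every outer } j,\\
|Z_j-X_j|&\le Cn^3\varepsilon\,(|X_j|+|X_{j+1}|) &&\text{for every } j .
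\end{aligned}
$$

**Remark 1.** The worst-case order $n^4$ in [7] is thus replaced by $n^3$, and by (3) no smaller power is possible under perturbations of the entries. For particular diagonals, the estimates of [7] can be smaller than ours.

**Remark 2.** A constant diagonal has gaps of order at least $n^{-2}$, and the exponent 3 has the following origin. A jump of height about 4 places the top of the spectrum of the left half at the bottom of the spectrum of the right half. Both modes have size $n^{-3/2}$ at the junction, so their coupling is of order $n^{-3}$. This mechanism needs two band edges, and the differential operator $-d^2/dx^2$ has only one.

For arbitrary bounded diagonals, the available separation bounds are exponentially small in $n$ [9]. The sharp results under shape constraints closest to ours concern the two lowest eigenvalues. They give gaps of the order of the inverse square of the length, for convex or single-well potentials on an interval [1, 3, 6] and for convex potentials on a path [5]. A lowest gap of order $n^{-3}$ is known for a barrier in the middle of a path [4], which is not monotone. Ye [12] related close eigenvalues to those of complementary submatrices, and we also split the matrix into two blocks. Zhu and Nie [13] obtain polynomial separation by adding a suitably *chosen* linear diagonal. We know of no earlier polynomial bound on all gaps for all monotone diagonals.

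Section 2 collects standard facts. Theorems 1 and 2 are proved in Section 3. Section 4 contains the algorithm and the proof of Theorem 3, and Section 5 gives an example in closed form.

## 2 Mathematical Preliminaries

This section fixes notation and recalls some elementary identities.

### 2.1 Three-Term Recurrences

Given real numbers $b=(b_1,\dots,b_L)$, we define $u=u(b)$ by

$$
u_0=0,\qquad u_1=1,\qquad u_{j+1}=b_ju_j-u_{j-1}\quad(1\le j\le L).\tag{4}
$$

We put

$$
\|u\|^2=\sum_{j=1}^Lu_j^2,\qquad \hat u=u/\|u\|,\qquad p=p(b)=(\hat u_L,\hat u_{L+1}),
$$

and call $p$ the *boundary vector*. For $x,y\in\mathbb R^2$, we write $|x|$ for the Euclidean length and $x\wedge y=x_1y_2-x_2y_1$. Summation of (4) gives the Wronskian identity

$$
p(b)\wedge p(\tilde b)=\sum_{j=1}^L(\tilde b_j-b_j)\,\hat u_j(b)\,\hat u_j(\tilde b).\tag{5}
$$

If $b_j=E-a_j$, then $u_{j+1}(E)$ is the characteristic polynomial of the leading $j$ by $j$ block of $A$. Hence $u_1,\dots,u_{j+1}$ are all positive exactly when $E$ lies above the spectrum of this block.

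The *reflection* of $A\in\mathcal M_n$ is the matrix in $\mathcal M_n$ with diagonal entries $-a_{n+1-j}$. An eigenpair $(\lambda,X)$ of $A$ gives its eigenpair $\bigl(-\lambda,((-1)^jX_{n+1-j})_j\bigr)$. We also use the standard formula $\partial\lambda/\partial a_j=X_j^2$.

### 2.2 A Discrete Wirtinger Inequality

Suppose that $m\ge1$ and $N_m=m+1/2$. For a sequence $s_0,\dots,s_m$, put

$$
\mathcal E_m(s)=2s_0^2+\sum_{j=1}^m(s_j-s_{j-1})^2 .
$$

On sequences with $s_m=0$, this form has the eigenvectors $\sin(l\pi(j+1/2)/N_m)$ and eigenvalues $4\sin^2(l\pi/(2N_m))$, for $l=1,\dots,m$ (compare [2]). For general $s$, the sequence

$$
\sigma_j=s_j-s_m\frac{2j+1}{2m+1}\tag{6}
$$

vanishes at $m$ and is $\mathcal E_m$-orthogonal to $(2j+1)_j$. Therefore $\mathcal E_m(\sigma)\le\mathcal E_m(s)$, and

$$
\Bigl(\sum_{j=0}^ms_j^2\Bigr)^{1/2}\le\frac{\mathcal E_m(s)^{1/2}}{2\sin(\pi/(2N_m))}+|s_m|\sqrt{m+1}.\tag{7}
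$$

## 3 Analytical Apparatus

We cut the matrix where its diagonal passes $\lambda$. Sections 3.1 and 3.2 treat one of the two pieces, and the remaining subsections join them.

### 3.1 Local Properties of Solutions

In Sections 3.1 and 3.2, $u$ is defined by (4), and

$$
b_1\ge b_2\ge\dots\ge b_L>-2 .\tag{8}
$$

Let $k$ be the number of indices with $b_j\ge2$. Put

$$
t_0=0,\qquad t_j=\max\Bigl\{0,\frac{2-b_j}{2+b_j}\Bigr\}\quad(1\le j\le L),\qquad t_{L+1}=T=\max\{1,t_L\}.
$$

The sequence $t_j$ is nondecreasing. For $0\le j\le L$, put

$$
s_j=u_{j+1}+u_j,\qquad d_j=u_{j+1}-u_j,\qquad Q_j=d_j^2+t_js_j^2,
$$

and let $Q_{L+1}=d_L^2+Ts_L^2$. The use of such monotone quantities is a discrete form of Sonin's argument [10, Section 7.31].

**Theorem 4.** *Suppose that (8) holds. Then $1=d_0\le\dots\le d_k$, and*

$$
Q_j+(t_{j+1}-t_j)s_j^2\le Q_{j+1}\qquad(0\le j\le L),\tag{9}
$$

$$
\mathcal E_m(s)\le(2m+1)Q_m+s_md_m\qquad(1\le m\le L),\tag{10}
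$$

$$
|u_j|\le\sqrt{2T}\;j\,d_k\qquad(1\le j\le L+1).\tag{11}
$$

*Proof.* By (4),

$$
d_j-d_{j-1}=(b_j-2)u_j,\qquad s_j+s_{j-1}=(b_j+2)u_j,\qquad s_j-s_{j-1}=d_j+d_{j-1}.\tag{12}
$$

The first identity gives $d_0\le\dots\le d_k$ by induction. For $j>k$, (12) gives $Q_j=d_{j-1}^2+t_js_{j-1}^2$. This proves (9). It also shows that $Q_j/t_j$ is nonincreasing for $j>k$.

The Turán determinant $P_j=u_j^2-u_{j-1}u_{j+1}$ satisfies

$$
P_j=d_{j-1}^2+(2-b_j)u_ju_{j-1}=d_jd_{j-1}+(2-b_j)u_j^2.\tag{13}
$$

Thus $P_j\le d_{j-1}^2$ for $j\le k$, and $P_j=(2+b_j)Q_j/4$ for $j>k$. In both cases $P_j\le Q_j$. We sum the identity

$$
(s_j-s_{j-1})^2=2P_j+s_jd_j-s_{j-1}d_{j-1}
$$

and use $s_0=d_0=Q_0=1$ to obtain (10).

Finally, let $i$ be the first index with $d_i\le0$, or $i=L+1$ if there is none. The slopes $d_j$ decrease for $k\le j<i$, so $0<u_j\le jd_k$ for $1\le j\le i$. If $i\le L$, then (13) gives $Q_i/t_i=4P_i/(2-b_i)\le4u_i^2$. Hence, for $i\le j\le L$,

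$$
2|u_{j+1}|=|s_j+d_j|\le(1+t_j)^{1/2}(Q_j/t_j)^{1/2}\le2\sqrt{2T}\,u_i .
$$

This proves (11). ∎

The next theorem supplies the sharp constant and describes the case of near equality.

**Theorem 5.** *Suppose that (8) holds, and that $N=L+1/2$. Then*

$$
|p|^{-2}\le T\Bigl(\frac{N^3}{\pi^2}+CN\Bigr).\tag{14}
$$

*Suppose, in addition, that $|p|^{-2}=TN^3\pi^{-2}(1+o(1/L))$ along a sequence of such recurrences with $L\to\infty$. Then eventually $u_1,\dots,u_L>0$, and*

$$
b_L\to2,\qquad p/|p|\to(1,-1)/\sqrt2 .\tag{15}
$$

*Proof.* The inequalities (9) and (10) are homogeneous, so we may multiply $u$ by a positive number to make $Q_{L+1}=1$. By (9), $|d_j|\le1$ and $t_{j+1}s_j^2\le1$. Put $S=\sum_{j=0}^Ls_j^2$. Since $1\le2T(u_L^2+u_{L+1}^2)$ and $4\|u\|^2\le\sum_{j=0}^L(s_j^2+d_j^2)$,

$$
|p|^{-2}\le T(S+L+1)/2 .
$$

It is therefore enough to prove that $S\le2N^3/\pi^2+O(N)$. For bounded $L$, this follows from $|d_j|\le1$.

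Suppose that $1\le m\le L$ and $t_{m+1}\ge t_*>0$. Then $s_j^2\le1/t_*$ for $j\ge m$. Combining (7), (9) and (10), we obtain

$$
S\le\frac{2N_m^3}{\pi^2}\bigl(1-(t_{m+1}-t_m)s_m^2\bigr)+C(t_*)\bigl(N_m^2|s_m|+N_m+L-m\bigr).\tag{16}
$$

For $t_*=1/2$, this gives $S\le2(m+K-1)^3/\pi^2+C(L-m)$ with an absolute integer $K\ge2$. Assume that $L>K$. There are two cases.

If $t_{L-K+1}\ge1/2$, we take $m=L-K$ and get $S\le2(L-1)^3/\pi^2+O(1)$.

Otherwise, since $t_{L+1}\ge1$, some $m\in[L-K+1,L]$ has $t_{m+1}-t_m\ge1/(2K)$. We apply (16) with $t_*=1/(2K)$ and complete the square in $|s_m|$. The result is

$$
S\le\frac{2N_m^3}{\pi^2}\Bigl(1-\frac{s_m^2}{4K}\Bigr)+O(N).
$$

This proves (14).

Under the additional hypothesis, $S\ge2N^3/\pi^2-o(N^2)$. Thus eventually the second case occurs, with $m=L$ and $s_L^2=o(1/N)$. The sequence (6) then satisfies

$$
\mathcal E_L(\sigma)\le2N+o(1),\qquad \sum_j\sigma_j^2\ge2N^3/\pi^2-o(N^2).
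$$

The second eigenvalue of $\mathcal E_L$ is asymptotically four times the first. Consequently,

$$
\sigma_j=\beta\sin\frac{\pi(j+1/2)}{N}+\rho_j,\qquad |\beta|\sim\frac{2N}{\pi},\qquad \rho_L=0,\qquad \mathcal E_L(\rho)=o(1).
$$

The Cauchy–Schwarz inequality gives $|\rho_j|\le o(1)\min\{j+1,L-j\}^{1/2}$, while the sine is at least $(2/N)\min\{j+1/2,L-j\}$. Hence $s_0,\dots,s_{L-1}$ eventually have the sign of $\beta$, which is positive because $s_0>0$. Also, $s_{L-1}\to2$ and $s_L\to0$.

By (12), $u_1,\dots,u_L>0$ and $d_{L-1}+d_L\to-2$. Since $|d_j|\le1$, both slopes tend to $-1$. Thus $(u_{L-1},u_L,u_{L+1})\to(3/2,1/2,-1/2)$, which gives (15). ∎

### 3.2 Error Analysis

We now allow an error in every step of the recurrence. Monotonicity is required only of the unperturbed coefficients.

**Theorem 6.** *Suppose that (8) holds, that $z_0=0$ and $z_1=1$, and that*

$$
|z_{j+1}-b_jz_j+z_{j-1}|\le\varepsilon\,(|z_{j-1}|+|z_j|+|z_{j+1}|)\qquad(1\le j\le L).\tag{17}
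$$

*Suppose also that $\eta=30\sqrt{2T}\,L^2\varepsilon\le1$. Then*

$$
|z_j-u_j|\le\eta u_j\quad(j\le k+1),\qquad \|z-u\|\le2\eta\|u\|,\tag{18}
$$

$$
|(z_j,z_{j+1})-(u_j,u_{j+1})|\le4TL\eta\,|(u_j,u_{j+1})|\qquad(0\le j\le L).\tag{19}
$$

*Proof.* Put $H=\sqrt{2T}$. Let $G(\cdot,i)$ solve the recurrence in (4) with $G(i,i)=0$ and $G(i+1,i)=1$. If $f_i$ denotes the signed residual in (17), then

$$
z_j-u_j=\sum_{1\le i<j}G(j,i)f_i .\tag{20}
$$

We estimate $G$ in three ranges.

For $k<i<j$, we apply (11) to the coefficients $b_{i+1},\dots,b_L$ and obtain $|G(j,i)|\le HL$.

For $i<j\le k+1$, we have $G(j,i)=u_iu_j\sum_{l=i}^{j-1}(u_lu_{l+1})^{-1}$. Since $u$ increases in this range, $0\le u_{i+1}G(j,i)\le Lu_j$.

For $i\le k$ and $j\ge k+2$, we have

$$
G(j,i)=\frac{G(k+1,i)\,u_j+u_i\,G(j,k+1)}{u_{k+1}},
$$

because both sides have the same value at $j=k+1$ and the same Wronskian with $u$. Hence $u_{i+1}|G(j,i)|\le L|u_j|+HLu_i$.

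Now put $\nu=L^{-1}\sum_{i=1}^L|u_i|$. Define $\omega_j=u_j$ for $j\le k+1$, and $\omega_j=|u_j|+\nu$ for $j\ge k+2$. We claim that

$$
\sum_{1\le i<j}|G(j,i)|(\omega_{i-1}+\omega_i+\omega_{i+1})\le15HL^2\omega_j .\tag{21}
$$

For $j\le k+1$, the sum is at most $3L^2u_j$. For $j\ge k+2$, the terms with $i\le k$ contribute at most $3L^2|u_j|+3HL^2\nu$. In this case $|b_L|<2$, so $|u_{L+1}|\le2L\nu$ and $\sum_{i\le L+1}\omega_i\le4L\nu$. The terms with $i>k$ therefore contribute at most $12HL^2\nu$. This proves (21).

By (20) and (21), the number $D=\max_{j\ge1}|z_j-u_j|/\omega_j$ satisfies $D\le\eta(1+D)/2$. Thus $D\le\eta$, and (18) follows because $\sqrt L\,\nu\le\|u\|$. For $k\le j\le L$, (9) and (11) give

$$
\nu\le HLd_k\le HLQ_j^{1/2}\le2TL\,|(u_j,u_{j+1})| .
$$

Together with $D\le\eta$, this yields (19). ∎

Below, a dot denotes differentiation with respect to $b$ in a direction $f$ with $\max_j|f_j|\le2$. A prime denotes differentiation in the direction $(1,\dots,1)$.

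**Corollary 1.** *Suppose that (8) holds. Then $\|\dot{\hat u}\|\le C\sqrt T L^2$, and $|\dot{\hat u}_j|\le C\sqrt TL^2\,\hat u_j$ for $j\le k+1$.*

*Proof.* Apply (18) to $z=u(b+\varepsilon f/2)$, normalize, and let $\varepsilon\to0$. ∎

The next theorem shows that every perturbation moves the boundary vector essentially as a constant shift does. For real $e$, we write $b+e$ for $(b_1+e,\dots,b_L+e)$.

**Theorem 7.** *For arbitrary real $b$,*

$$
p\wedge p'=1,\qquad p''=-Vp,\qquad V=3\|\hat u'\|^2,\tag{22}
$$

*and there is a real $e$ such that*

$$
|e|\le|p|/|p'|,\qquad p(b+e)\perp p',\qquad |p'|\le|p(b+e)|^{-1}.\tag{23}
$$

*Suppose, in addition, that (8) holds. Then $V\le CTL^4$, and*

$$
\dot p=\Bigl(\sum_{j=1}^Lf_j\hat u_j^2\Bigr)p'+O(\sqrt TL^2)\,p,\tag{24}
$$

*where the $O$-term is a scalar. If also $b_L\ge0$, then*

$$
|p'|\le(L+1/2)^{3/2}/\pi+C .\tag{25}
$$

*Proof.* We differentiate (5) at $\tilde b=b$ and use $\|\hat u\|=1$ to obtain

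$$
p\wedge\dot p=\sum_j f_j\hat u_j^2,\qquad \dot p\wedge p'=-\sum_j f_j\hat u_j\hat u_j',\qquad p'\wedge p''=2\|\hat u'\|^2-\langle\hat u,\hat u''\rangle=3\|\hat u'\|^2 .
$$

In particular, $p\wedge p'=1$ and hence $p\wedge p''=0$. These identities and Corollary 1 give (22), the bound on $V$, and (24).

Next, let $\psi(e)=p(b+e)\cdot p'/|p'|$, where $p'=p'(b)$ is fixed. Then $\psi'(0)=|p'|$. Since $V\ge0$, the function $\psi$ is concave where it is positive and convex where it is negative. Move to the left from $0$ if $\psi(0)>0$, and to the right if $\psi(0)<0$. We reach a zero $e$ with $|e|\le|\psi(0)|/|p'|$ and $\psi'(e)\ge|p'|$. At this zero, the first identity in (22) gives $|p(b+e)|\,\psi'(e)=1$. This proves (23).

Finally, suppose that $b_L\ge0$, and let $M$ be the expression in parentheses in (14). We may assume that $|p'|\ge\max\{1,\sqrt M\}$. Put $y=1/|p'|$. By (4), $|p|\le1+b_L$, so (23) gives $b_L+e\ge-y$. The value of $T$ for $b+e$ is thus at most $(2+y)/(2-y)\le(1+y)^2$. By (14) and (23), $|p'|\le\sqrt M(1+y)\le\sqrt M+1$, which implies (25). ∎

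### 3.3 Gaps and Condition Numbers

Suppose that $A\in\mathcal M_n$, that $X$ is a unit eigenvector with eigenvalue $\lambda$ and $X_1>0$, and that $r$ is the number of indices with $a_j\le\lambda$.

Consider first the case $r=n$. We use (4) with $L=n$ and $b_j=E-a_j$, so that $T\le3$ for $|E-\lambda|\le1$. By Corollary 1, the unit vector $\hat u(E)$ moves with speed $O(n^2)$. Its values at distinct eigenvalues are orthogonal. Also $X=\hat u(\lambda)$, and $\lambda$ changes no faster than the diagonal does in the maximum norm. Hence

$$
\operatorname{gap}(\lambda)\ge cn^{-2},\qquad \kappa_j=O(n^2)\quad\text{for outer } j.\tag{26}
$$

By reflection, (26) also holds if $r=0$. In both cases $m_j=0$, so (2) holds.

From now on, $1\le r\le n-1$. Put $N_-=r+1/2$ and $N_+=n-r+1/2$, so that $N_-+N_+=n+1$. Define $\hat u(E)$ and $p(E)$ by (4) with $L=r$ and $b_j=E-a_j$.

Let $v(E)$ solve $v_{j-1}=(E-a_j)v_j-v_{j+1}$ with $v_{n+1}=0$ and $v_n=1$. Let $\hat v$ be its positive multiple with $\sum_{j>r}\hat v_j^2=1$, and put $q(E)=(\hat v_r,\hat v_{r+1})$. The sequence $(-1)^{j-1}v_{n+1-j}$ solves (4) with $L=n-r$ and $b_j=a_{n+1-j}-E$. Its boundary vector is $q$ rotated by a right angle. The preceding results therefore apply to $q$, except that $q\wedge q'=-1$ when the prime means $d/dE$. On both sides, $T\le3$ for $|E-\lambda|\le1$.

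A number $E$ is an eigenvalue exactly when $p(E)\wedge q(E)=0$. When no argument is shown, it is $\lambda$. There is an angle $\varphi$ with $0<|\varphi|<\pi/2$ such that

$$
X_j=\hat u_j\cos\varphi\quad(j\le r),\qquad X_j=\hat v_j\sin\varphi\quad(j>r),\qquad p=\tau q,\qquad\tau=\tan\varphi .\tag{27}
$$

Both the gap and the condition numbers are determined by $\varphi$ and

$$
J=p'\wedge q' .
$$

By (25),

$$
|J|\le\frac{(N_-N_+)^{3/2}}{\pi^2}+O(n^{3/2})\le\frac{(n+1)^3}{8\pi^2}+O(n^{3/2}).\tag{28}
$$

**Theorem 8.** *Suppose that $1\le r\le n-1$. Then $A$ has at most one eigenvalue $\lambda+\eta$ with $0<|\eta|\le cn^{-2}$. If there is one, then*

$$
1/\eta=J\sin\varphi\cos\varphi+O(n^4|\eta|).\tag{29}
$$

*In all cases,*

$$
1/\operatorname{gap}(\lambda)=|J\sin\varphi\cos\varphi|+O(n^2).\tag{30}
$$

*Proof.* By (22),

$$
p(\lambda+\eta)=\alpha_-p+\beta_-p',\qquad q(\lambda+\eta)=\alpha_+q+\beta_+q',
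$$

where $\alpha_\pm,\beta_\pm$ are the fundamental solutions of equations $y''=-V_\pm y$ with $V_\pm=O(n^4)$. For $|\eta|\le cn^{-2}$,

$$
\alpha_\pm=1+O(n^4\eta^2),\qquad\beta_\pm=\eta\,(1+O(n^4\eta^2)).\tag{31}
$$

We have $p\wedge q'=-\tau$ and $p'\wedge q=-1/\tau$. For $\eta\ne0$, the eigenvalue equation therefore becomes

$$
J\sin\varphi\cos\varphi=\frac{\alpha_-}{\beta_-}\sin^2\varphi+\frac{\alpha_+}{\beta_+}\cos^2\varphi .
$$

The right-hand side equals $1/\eta+O(n^4|\eta|)$, and it has the sign of $\eta$ if $c$ is small. It decreases strictly on each side of zero, because $(\alpha_\pm/\beta_\pm)'=-\beta_\pm^{-2}$. This proves uniqueness and (29), and hence (30) when a solution exists. If none exists, the intermediate value theorem gives $J\sin\varphi\cos\varphi=O(n^2)$, while $\operatorname{gap}(\lambda)\ge cn^{-2}$. So (30) holds again. ∎

**Corollary 2.** *For every $n\ge2$, $\gamma_n\ge cn^{-3}$. Moreover, no interval of length $cn^{-2}$ contains three eigenvalues of a matrix in $\mathcal M_n$.*

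*Proof.* Combine (26), (28) and Theorem 8. ∎

*Proof of (2) and of the upper bound in (3).* Perturb the diagonal in a direction $(e_1,\dots,e_n)$ with $\max_i|e_i|\le1$, keeping $r$ fixed. Put

$$
e_-=\sum_{i\le r}e_i\hat u_i^2,\qquad e_+=\sum_{i>r}e_i\hat v_i^2,\qquad\Delta=e_+-e_- .
$$

Then $\dot\lambda=e_-\cos^2\varphi+e_+\sin^2\varphi$, and (24) gives

$$
\dot p=\Delta\sin^2\varphi\;p'+O(n^2)\,p,\qquad \dot q=-\Delta\cos^2\varphi\;q'+O(n^2)\,q .
$$

Differentiating $p=\tau q$ yields $(\dot\tau/\tau)\,p=\dot p-\tau\dot q$. We take the wedge product with $p'$ and obtain

$$
\dot\tau/\tau=-\Delta J\sin\varphi\cos\varphi+O(n^2).
$$

The logarithmic derivatives of $\cos\varphi$ and $\sin\varphi$ are $-(\dot\tau/\tau)\sin^2\varphi$ and $(\dot\tau/\tau)\cos^2\varphi$. For outer $j$, that of $\hat u_j$ or $\hat v_j$ is $O(n^2)$, by Corollary 1. Since $\Delta$ ranges over $[-2,2]$, (27) gives

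$$
\kappa_j=2m_j\,|J\sin\varphi\cos\varphi|+O(n^2),\tag{32}
$$

where $m_j=\sin^2\varphi$ for $j\le r$ and $m_j=\cos^2\varphi$ for $j>r$. Together with (30), this is (2). The upper bound in (3) follows from (28), (32) and $\max_\varphi|\sin^3\varphi\cos\varphi|=3\sqrt3/16$. ∎

**Remark 3.** Corollary 1 always covers $j=1$. Thus, for $1\le r\le n-1$, formula (2) holds for $j=1$ with $m_1=\sin^2\varphi$, even if this index is not outer.

### 3.4 Asymptotic Analysis of a Single Jump

Here we treat the diagonals that will turn out to be extremal. Put

$$
g(\xi)=4\xi\sin^2(\pi\xi/2),\qquad \xi_\pm=1/N_\pm,\qquad \bar g=\sqrt{g(\xi_-)g(\xi_+)} .
$$

**Theorem 9.** *Suppose that $Y\ge1$ is fixed, that $n\to\infty$, and that $r=n/2+O(1)$. Suppose also that $a_j=0$ for $j\le r$ and $a_j=h$ for $j>r$, where*

$$
h=2\cos\pi\xi_-+2\cos\pi\xi_++\bar gy,\qquad|y|\le Y .
$$

*Then, for large $n$, $A$ has exactly two eigenvalues $2\cos\pi\xi_-+\bar gx$ with $|x|\le Y+2$. They correspond to*

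$$
x=\tfrac12\bigl(y\pm\sqrt{y^2+4}\bigr)+O(1/n).\tag{33}
$$

*Their distance has a unique minimum over $|y|\le Y$. It is attained at $y=O(1/n)$ and equals*

$$
\delta_n\Bigl(1+\frac{3(n-2r)^2}{2(n+1)^2}+O(n^{-3})\Bigr),\tag{34}
$$

*where $\delta_n=16\pi^2(n+1)^{-3}(1+O(n^{-2}))$ does not depend on $r$.*

*Proof.* Consider (4) with the constant coefficient $b=2\cos\theta$, and put $N=L+1/2$ and $\xi=1/N$. Then $u_j$ is proportional to $\sin j\theta$, and

$$
F:=-s_L/d_L=-\tan(N\theta)\cot(\theta/2).
$$

Write $b=2\cos\pi\xi+g(\xi)z$, $\vartheta=N\theta$ and $\zeta=\xi z$. These variables are related by

$$
\xi^{-2}(2\cos\xi\vartheta-2\cos\xi\pi)=\zeta\,g(\xi)/\xi^3 .
$$

Both sides are analytic at $\xi=0$, where the equation reads $\pi^2-\vartheta^2=\pi^2\zeta$. Thus $\vartheta$ is an analytic function of $(\zeta,\xi)$ near the origin, equal to $\pi$ at $\zeta=0$. Then $\xi F$ is analytic as well, and it vanishes at $\zeta=0$. Its $\zeta$-derivative there is $g(\xi)N/(4\sin^2(\pi\xi/2))=1$. Hence

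$$
F=z\bigl(1+\xi z\,B(\xi z,\xi)\bigr)\tag{35}
$$

with $B$ analytic near the origin.

A number $E$ is an eigenvalue exactly when the boundary vectors of the two blocks are orthogonal, that is, when $F_-F_+=-1$. Put $\rho=(g(\xi_+)/g(\xi_-))^{1/2}$. For $E=2\cos\pi\xi_-+\bar gx$, the two blocks have $z_-=\rho x$ and $z_+=(y-x)/\rho$. Writing $|\xi|=|\xi_-|+|\xi_+|$, we obtain from (35) the equation

$$
x(x-y)\Bigl(1+B(0,0)\bigl(\xi_-\rho x+\xi_+(y-x)/\rho\bigr)+O(|\xi|^2)\Bigr)=1 .
$$

We regard $y,\rho,\xi_-,\xi_+$ as independent parameters, with $\rho$ near 1. At $\xi_\pm=0$ the equation has two simple roots. For small $\xi_\pm$ it therefore has exactly two roots with $|x|\le Y+2$. They are analytic in the parameters, and (33) follows.

Their distance $D$ is $\sqrt{y^2+4}+O(|\xi|)$, and this estimate may be differentiated in $y$. So $D$ is strictly convex on $[-Y,Y]$, with its minimum at $y=O(|\xi|)$. At $y=0$, the two roots $\pm1$ have the same first-order correction, so $D=2+O(|\xi|^2)$ there. It follows that the minimal value $D_*(\rho,\xi_-,\xi_+)$ is analytic and equals $2+O(|\xi|^2)$, uniformly in $\rho$. In particular,

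$$
\partial_\rho D_*=O(|\xi|^2),\qquad \partial_{\xi_\pm}D_*=O(|\xi|).
$$

Put $\xi_0=2/(n+1)$. The actual parameters satisfy $\rho=1+O(1/n)$ and $\xi_\pm=\xi_0+O(n^{-2})$. Hence $D_*=D_*(1,\xi_0,\xi_0)+O(n^{-3})$. The function $g(\xi)/\xi^3$ is even and analytic, and $4N_-N_+=(n+1)^2-(n-2r)^2$. Therefore

$$
\bar g=g(\xi_0)\Bigl(1+\frac{3(n-2r)^2}{2(n+1)^2}+O(n^{-3})\Bigr).
$$

This proves (34), with $\delta_n=g(\xi_0)D_*(1,\xi_0,\xi_0)$. ∎

*End of the proof of Theorem 2.* In Theorem 9, take $r=\lfloor n/2\rfloor$, $Y=4$ and $y=2/\sqrt3$. Let $\lambda$ correspond to $x=\sqrt3+O(1/n)$. Then

$$
\operatorname{gap}(\lambda)=\frac4{\sqrt3}\cdot\frac{8\pi^2}{n^3}\,(1+O(1/n)).
$$

For the solution $\sin j\theta$ with bounded $z$, we have $\|u\|^2=N/2+O(1)$ and $d_L=-\pi\xi(1+O(\xi))$. The squared length of its boundary vector is thus $\pi^2\xi^3(1+F^2)(1+O(\xi))$. Here $F_-=\sqrt3+O(1/n)$ and $F_+=-1/F_-$. Consequently, $\tan^2\varphi=3+O(1/n)$ and $m_1=3/4+O(1/n)$. By Remark 3, $\kappa_1$ equals the expression (3).

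It remains to make the first index outer and its coordinate small. Take the matrix just constructed, of size $n-1$, and place a new diagonal entry $a\to-\infty$ in front. Then $X_1=X_2/(\lambda-a)$. The other coordinates solve the old eigenvalue problem, with its first diagonal entry increased by $1/(\lambda-a)$.

By the implicit function theorem, $\lambda,X_2,\dots,X_n$ are analytic in $1/a$ near zero and in the other diagonal entries. Hence $X_1\to0$, and the derivatives $\partial\log|X_1|/\partial a_i$ with $i\ge2$ tend to those of the first coordinate of the old eigenvector. Replacing $n$ by $n-1$ changes (3) only by $O(n^2)$. ∎

### 3.5 Extremal Matrices

We first describe all matrices that come close to the value (34).

**Theorem 10.** *Suppose that, along a sequence $n\to\infty$, the matrix $A\in\mathcal M_n$ has eigenvalues $\lambda<\mu$, with unit eigenvectors $X$ and $W$, and that*

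$$
\delta:=\mu-\lambda\le16\pi^2(n+1)^{-3}(1+O(n^{-2})).
$$

*Suppose also that $r$ is the number of indices with $a_j\le\lambda$. Then*

$$
\delta=\frac{16\pi^2}{(n+1)^3}(1+O(n^{-2})),\qquad r=\frac n2+O(1),\qquad\lambda-a_r\to2,\qquad a_{r+1}-\lambda\to2 .
$$

*Moreover, the following hold for large $n$.*

1. *There are numbers $E_\pm=\lambda+O(n^{-3})$ such that the solution of (4) for the left block at $E_-$, and that for the right block at $E_+$, satisfy $u_1,\dots,u_L>0>u_{L+1}$.*
2. *The ratio $X_j^2/W_j^2$ is defined and strictly decreasing for $1\le j\le r$.*

*Proof.* By (26), $1\le r\le n-1$ for large $n$. Define $\Lambda>0$ by $\Lambda^2=(n+1)^3/(8\pi^2)$. By (29), $2/\delta=J\sin2\varphi+O(n)$. Let $E_-$ and $E_+$ be the points that (23) provides for $p$ and $q$. Then

$$
\Lambda^2(1-O(n^{-2}))\le J\sin2\varphi\le|p'||q'|\le|p(E_-)|^{-1}|q(E_+)|^{-1}.\tag{36}
$$

Comparison of the first two inequalities with (25) shows that

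$$
N_\pm\sim n/2,\qquad|p'|\sim|q'|\sim\Lambda,\qquad|J|\sim\Lambda^2,\qquad|\tau|\to1,\qquad\tau J>0 .
$$

In particular, $p'\cdot q'=o(\Lambda^2)$. The identities $p\wedge p'=1$ and $p\wedge q'=-\tau$ give

$$
p=-(\tau p'+q')/J .\tag{37}
$$

Thus $|p|$ and $|q|$ are $O(1/\Lambda)$, and (23) gives $E_\pm-\lambda=O(n^{-3})$. At these points $T=1+O(n^{-3})$. By (14), the right-hand side of (36) is at most

$$
(N_-N_+)^{3/2}\pi^{-2}(1+O(n^{-2}))\le\Lambda^2(1+O(n^{-2})).
$$

This proves the formula for $\delta$. It also gives $N_-N_+=(n+1)^2/4-O(1)$, so that $r=n/2+O(1)$.

Both applications of (14) are therefore equalities up to a factor $1+O(n^{-2})$. The second part of Theorem 5 now yields the two stated limits, assertion 1, and $\Lambda p(E_-)\to(1,-1)/\sqrt2$.

To prove assertion 2, we follow $p(E)$ from $\lambda$ to $\mu$. By (31),

$$
p(E)=p+(E-\lambda)p'+o(1/\Lambda)\qquad\text{for }E-\lambda=O(n^{-3}).
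$$

By (37), $p\cdot p'\to-1$. Since $p(E_-)\perp p'$, it follows that $(E_--\lambda)\Lambda^2\to1$, whereas $\delta\Lambda^2\to2$. Also $p(E_-)\wedge p'\to1$, so $p'/\Lambda\to(1,1)/\sqrt2$. Using the recurrence and $\lambda-a_r\to2$, we conclude that

$$
\Lambda\,(\hat u_{r-1},\hat u_r,\hat u_{r+1})(\lambda+x\delta)\to\sqrt2\,(x+1,\;x,\;x-1)\tag{38}
$$

uniformly for $0\le x\le1$.

In particular, $u_{r-1}$ has no zero in $[\lambda,\mu]$. This interval contains $E_-$, where $u_1,\dots,u_{r-1}$ are positive. By Section 2.1, they are positive on the whole interval. Identity (5), applied with $L=1,\dots,r-2$, shows that the positive ratio $\hat u_j(\lambda)/\hat u_j(\mu)$ decreases strictly for $j\le r-1$. By (38), this ratio tends to $1/2$ at $j=r-1$ and to $0$ at $j=r$. Assertion 2 follows. ∎

The last step combines a first variation with the monotonicity of a ratio of eigenvectors. This device comes from the work on the lowest gap [1, 3, 5, 6].

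*Proof of Theorem 1.* Corollary 2 gives $\gamma_n>0$, and Theorem 9 gives the upper bound in (1). For the lower bound, apply Theorem 10 to matrices with $\delta\le\gamma_n(1+n^{-2})$.

We next show that the infimum is attained. By (1) and positivity, if $n$ is large then $\gamma_n<\gamma_m$ for all $2\le m<n$. Fix such an $n$, and take a minimizing sequence, shifted so that $\lambda=0$. Pass to a subsequence along which $X$ and $W$ converge and each $a_j$ converges in $[-\infty,\infty]$.

The indices with finite limits form an interval $I$. Outside $I$, the coordinates of $X$ and $W$ tend to zero, because $|(a_j-\lambda)X_j|\le2$ and $|(a_j-\mu)W_j|\le2$. The limits are thus orthonormal eigenvectors of the limiting matrix on $I$, with eigenvalues $0$ and $\gamma_n$. Hence $|I|\ge2$ and $\gamma_{|I|}\le\gamma_n$. This forces $|I|=n$.

Now consider any sequence of minimizers with $n\to\infty$, and apply Theorem 10. If $a_j<a_{j+1}$, then a small constant of either sign can be added to $a_1,\dots,a_j$ without leaving $\mathcal M_n$. Minimality gives

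$$
\sum_{i\le j}X_i^2=\sum_{i\le j}W_i^2 .\tag{39}
$$

This holds for $j=r$, since $a_{r+1}-a_r\to4$. By assertion 2, the ratio of the two sums in (39) decreases strictly for $j\le r$. So (39) fails for $j<r$, and $a_1=\dots=a_r$.

No diagonal entry lies in $[\lambda,\mu]$. The reflected matrix is therefore a minimizer whose cut is at $n-r$, and the same argument gives $a_{r+1}=\dots=a_n$.

Shift the diagonal so that its two values are $0$ and $h$. By assertion 1 and Section 2.1,

$$
2\cos\frac\pi r<E_-<2\cos\frac{\pi}{r+1}.
$$

Thus $E_-=2\cos\pi\xi_-+O(n^{-3})$, and likewise $h-E_+=2\cos\pi\xi_++O(n^{-3})$. So $y$ is bounded, and for a sufficiently large fixed $Y$ the numbers $\lambda,\mu$ are the two eigenvalues of Theorem 9.

For large $n$, minimality and (34) force $|n-2r|\le1$, and $h$ must be the unique optimal height. Its expansion follows from $y=O(1/n)$ and $\bar g=O(n^{-3})$. When $n$ is odd, the two admissible values of $r$ are exchanged by reflection, which preserves $h$ and all gaps. Since the sequence of minimizers was arbitrary, the proof is complete. ∎

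**Remark 4.** We have not computed the size of $n$ from which the description of the minimizers is valid.

## 4 Numerical Algorithm

This section shows that a simple procedure attains the order of accuracy permitted by Theorem 2.

### 4.1 Description of the Algorithm

The procedure is Osipov's two-sided recurrence [7], with one change. Coordinate $r+1$ is taken from the backward sweep, since after a large jump of the diagonal it may already be very small. Given $\tilde\lambda$, let $r$ be the number of indices with $a_j\le\tilde\lambda$.

**Step A.** Starting from $x_0=0$, $x_1=1$, compute $x_{j+1}=(\tilde\lambda-a_j)x_j-x_{j-1}$ for $j=1,\dots,r$.

**Step B.** Starting from $y_{n+1}=0$, $y_n=1$, compute $y_{j-1}=(\tilde\lambda-a_j)y_j-y_{j+1}$ for $j=n,\dots,r+1$.

**Step C.** Compute

$$
s=\operatorname{sign}(x_ry_r+x_{r+1}y_{r+1})\,\frac{|(x_r,x_{r+1})|}{|(y_r,y_{r+1})|},
$$

and obtain $Z$ by normalizing $(x_1,\dots,x_r,sy_{r+1},\dots,sy_n)$.

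If $r=0$ or $r=n$, we normalize the result of the single sweep. The cost is $O(n)$ operations.

### 4.2 Accuracy

*Proof of Theorem 3.* In the standard model of floating-point arithmetic, the computed values satisfy

$$
(\tilde\lambda-a_j)x_j=(1+O(\varepsilon))\,x_{j+1}+(1+O(\varepsilon))\,x_{j-1}.
$$

Thus $x$ satisfies (17) for $b_j=\lambda-a_j$, with $C\varepsilon$ in place of $\varepsilon$. The same is true of $y$ after reflection. On both sides $b_L\ge-\varepsilon$, so $T\le3$.

By (18), the outer coordinates and the norm of each sweep have relative errors $O(n^2\varepsilon)$. By (19), every pair of consecutive coordinates has relative error $O(n^3\varepsilon)$. The two exact pairs at $(r,r+1)$ are nonzero and parallel. For small $c$, the factor $s$ therefore has the correct sign and relative error $O(n^3\varepsilon)$. The norm of the assembled vector then has relative error $O(n^3\varepsilon)$, and rounding in the normalization adds $O(n\varepsilon)$. This proves both estimates for the algorithm.

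Now let $Z$ be an exact eigenvector of a perturbed matrix, and take $r$ from $\tilde\lambda=\lambda$. By Weyl's inequality, its eigenvalue differs from $\lambda$ by at most $3\varepsilon$. The sequence $x=Z/Z_1$ and the reflection of $y=Z/Z_n$ thus satisfy (17) with $4\varepsilon$. Step C in exact arithmetic recovers $\pm Z$ from $x$ and $y$, so the same argument applies. ∎

## 5 An Example

The rate in (1) can be checked in closed form. Suppose that $n=2r\ge4$, that $a_j=0$ for $j\le r$, and that

$$
a_j=h=2\cos\frac\pi r+2\cos\frac\pi{r+1}\qquad\text{for }j>r .
$$

At $\lambda=2\cos(\pi/r)$, both the forward and the backward solution vanish at the index $r$, so $\lambda$ is an eigenvalue. By reflection, so is $\mu=h-\lambda=2\cos(\pi/(r+1))$. The table evaluates these expressions.

| $n$ | 20 | 200 | 2000 |
|---|---|---|---|
| $\mu-\lambda$ | $1.6873\cdot10^{-2}$ | $1.9444\cdot10^{-5}$ | $1.9710\cdot10^{-8}$ |
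| $16\pi^2/(n+1)^3$ | $1.7051\cdot10^{-2}$ | $1.9446\cdot10^{-5}$ | $1.9710\cdot10^{-8}$ |
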